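# A Factor-of-Two Law for Denoising with Large Random Frames

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Denoising by optimal sparse approximation can make the noise larger. The triangle inequality limits the amplification of noise energy to a factor of 4, while an asymptotic formula for one-term approximation with a random frame peaks at 2. This paper shows that the 2 is a general law. With a Gaussian dictionary in $\mathbb R^N$, least squares over any coefficient set containing the truth amplifies any independent noise by at most $2+O((\log N/N)^{1/3})$ in expectation. The error term does not depend on the set, the dictionary size, or the signal-to-noise ratio (SNR). For $K$-term approximation in white Gaussian noise at SNR $\gamma$, the worst amplification over all sparsities, dictionary sizes and coefficients converges to $\max\{1,2\gamma/(1+\gamma)\}$. The constant 2 fails for general fixed frames and for random sign dictionaries. The main tool is a new comparison inequality for Gaussian images of arbitrary sets.

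**Keywords:** best subset selection, Gaussian comparison inequalities, isotropic random frames, noise amplification, nonconvex least squares

## 1. INTRODUCTION

A denoising method should be judged partly by how much harm it can do. This paper concerns the method that replaces an observation by the nearest signal allowed by a model. The principal model is built from a dictionary with $M$ elements, the columns of a matrix $A\in\mathbb R^{N\times M}$:
$$\Phi_K=\{A\beta \mid \beta\in\mathbb R^M \text{ has at most } K \text{ nonzero entries}\}.$$

### 1.1. Noise Amplification by Sparse Approximation

Let $x\in\Phi_K$ be observed as $y=x+d$, and let $\hat x_{\rm SA}$ be a point of $\Phi_K$ nearest to $y$. Since $x$ is a candidate, $\|y-\hat x_{\rm SA}\|\le\|d\|$, and therefore
$$\|x-\hat x_{\rm SA}\|^2\le 4\|d\|^2. \tag{1}$$

Fletcher, Rangan and Goyal [1] studied this estimator for isotropic random dictionaries and $K=1$; their proofs appear in Ref. 2. Below a critical SNR $\gamma_{\rm crit}$, their approximation to the ratio of error energy to noise energy tends to
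$$\frac{\gamma+\gamma_{\rm crit}}{1+\gamma_{\rm crit}}. \tag{2}$$
They point out that this can come arbitrarily close to 2.

Why does it stop at 2 rather than 4? For $K=1$ the competing subspaces are independent. For larger $K$ they overlap and the support can be partly correct, so one might expect some choice of sparsity and coefficients to do more damage. We show that no choice does, and that no other constraint on the coefficients does either.

### 1.2. Related Work

Three lines of work are close to this question.

(a) *Sparse recovery.* Conditions for finding the support are given in Refs. 3 and 4. For binary coefficients, Gamarnik and Zadik [5] estimate the optimal residual, and Reeves, Xu and Zadik [6] establish an all-or-nothing transition. The standard bound on the ratio of error energy to noise energy is of order $K\log(eM/K)/N$ [7]. It gives nothing beyond (1) once that quantity is a large constant.

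(b) *Constrained least squares.* Projection onto a convex set never amplifies noise. For Gaussian matrices and convex constraints, sharp error bounds and exact asymptotics are known [8, 9]. They combine Gordon's comparison inequality with convexity.

(c) *Overfitting by model search.* The poor behavior of subset selection at low SNR is well documented [10]. Janson, Fithian and Hastie [11] show that projection onto any closed nonconvex set has unbounded degrees of freedom for a suitable mean outside the set.

To our knowledge, (1) was the best bound valid for all constraint sets, or even for all $K$ and $M$.

Our comparison inequality is in the spirit of those of Anderson [12] and Slepian [13], although neither is used. Its proof draws on the second moment method, the maximum likelihood integral of Shtarkov [14], and Gaussian isoperimetry [15]. We also use the rotation argument of Maurey and Pisier [16] and greedy encoding by sections, as in Ref. 17.

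### 1.3. Preview of Results and Outline

The table gives the worst-case ratio of error energy to noise energy as $N\to\infty$. The entries in its last column are exact.

| Model and noise | Arbitrary dictionary | Gaussian dictionary |
|---|---|---|
| any coefficient set, any independent noise | $4$ | $2$ |
| $K$ terms, white Gaussian noise, $\gamma\ge1$ | at least $4\gamma/(1+\gamma)$ | $2\gamma/(1+\gamma)$ |
| $K$ terms, white Gaussian noise, $\gamma\le1$ | at least $1+\gamma$ | $1$ |

Section 2 reduces the problem to bounding one inner product. Section 3 gives the theorems and examples, and Section 4 comments on them. The proofs are in the appendices.

## 2. PRELIMINARY COMPUTATIONS

Let $\hat x$ be a point nearest to $y=x+d$ in a closed set containing $x$, and let $r=y-\hat x$ be the residual. Then $\|r\|\le\|d\|$ and
$$\|x-\hat x\|^2=\|d\|^2+\|r\|^2-2\langle r,d\rangle. \tag{3}$$
Amplification beyond 2 thus requires $\langle r,d\rangle<0$: the estimate must overshoot $y$ in the direction of the noise. In that case, slightly increasing the noise would bring the observation *closer* to the model. We show that Gaussian dictionaries essentially forbid this.

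For sparse approximation, $r$ is orthogonal to $\hat x_{\rm SA}$, so
$$\langle r,y\rangle=\|r\|^2. \tag{4}$$

## 3. ANALYSIS FOR GAUSSIAN FRAMES

Section 3.1 fixes the models. Section 3.2 gives the general bound, Section 3.3 shows how it fails for other dictionaries, and Section 3.4 finds the worst case at each SNR.

### 3.1. Modeling Assumptions

Throughout, $N\ge2$, and $C,c$ are positive absolute constants that may change between occurrences. A *standard* Gaussian vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. Except in Section 3.3, $A$ is standard Gaussian. Normalizing its columns gives the spherical dictionary of Ref. 1 and leaves $\Phi_K$ unchanged.

We consider two models, each with $x=A\alpha$ and $y=x+d$.

(a) *General model:* The set $\Theta\subset\mathbb R^M$, the point $\alpha\in\Theta$ and the noise $d\in\mathbb R^N$ are arbitrary and fixed. The estimate $\hat x$ is a point of the closure of $A\Theta$ nearest to $y$.

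(b) *Sparse model:* Here $1\le K\le M$, and $\alpha$ is a unit vector with at most $K$ nonzero entries. The noise $d\sim\mathcal N(0,\sigma^2I_N)$ is independent of $A$, the SNR is $\gamma=1/\sigma^2$, and the estimate is $\hat x_{\rm SA}$.

Random $\alpha$ and $d$ that are independent of $A$ are covered by conditioning.

**DEFINITION 3.1.** *In the sparse model, the* normalized expected MSE *and the* normalized residual *are*
$$E_{\rm MSE}=\frac{\mathbf E\|x-\hat x_{\rm SA}\|^2}{N\sigma^2},\qquad \rho=\frac{\mathbf E\|y-\hat x_{\rm SA}\|^2}{N\sigma^2}.$$
*The* captured noise fraction *is $g=1-N^{-1}\mathbf E\operatorname{dist}(z,\Phi_K)^2$, where $z$ is standard Gaussian and independent of $A$.*

Projecting onto $K$ fixed columns that include the true support gives
$$0\le\rho\le(1-K/N)_+. \tag{5}$$

### 3.2. A Bound for Every Signal Model

**THEOREM 3.2.** *Consider the general model, and let $0<\epsilon\le1$. With probability at least $1-CN^4e^{-c\epsilon^3N}$, every nearest point $\hat x$ satisfies*
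$$\langle r,d\rangle\ge-\epsilon\|d\|^2,\qquad\text{and hence}\qquad\|x-\hat x\|^2\le(2+2\epsilon)\|d\|^2.$$
*With $\eta_N=C(\log N/N)^{1/3}$, every measurable choice of $\hat x$ satisfies*
$$\mathbf E\langle r,d\rangle\ge-\eta_N\|d\|^2,\qquad \mathbf E\|x-\hat x\|^2\le(2+2\eta_N)\|d\|^2. \tag{6}$$

No measure of the size of $\Theta$ appears. The theorem applies equally to sparse vectors, low-rank tensors, integer lattices, and the range of a fixed neural network. For white Gaussian noise, it also bounds the degrees of freedom $\mathbf E\langle\hat x,d\rangle/\sigma^2$, averaged over $A$, by $(1+\eta_N)N$.

The proof rests on the following inequality. It says that a common Gaussian shift, of length about $\tau\sqrt N$, is unlikely to shorten the shortest vector in a Gaussian image by more than $O(\tau\sqrt{\log N})$ at any given level.

**THEOREM 3.3.** *Let $G\in\mathbb R^{N\times m}$ and $z\in\mathbb R^N$ be independent and standard Gaussian. For every nonempty $T\subset\mathbb R^m$, $\tau>0$, $s\ge0$ and $0\le u\le\sqrt N$,*
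$$\Pr\Big(\inf_{t\in T}\|Gt+\tau z\|<s,\ \ \inf_{t\in T}\|Gt\|>s+\tau u\Big)\le CN^3e^{-cu^2}.$$

The set $T$ may contain points at arbitrarily many scales, and neither infimum need be concentrated. Handling this is what makes Theorem 3.2 uniform in the SNR.

### 3.3. Examples

*Fixed frames.* Let $K=1$, $\|x\|^2=N$, and $d\sim\mathcal N(0,\sigma^2I_N)$. Put $\theta=\arctan\sigma$ and fix $0<\chi<\min\{2\theta,\pi/2\}$. Let the frame consist of $x/\|x\|$ and a net, with mesh tending to zero, of the unit vectors at angle $\chi$ from $x$.

As $N\to\infty$, the angle between $x$ and $y$ tends to $\theta$. The best net vector lies asymptotically in their plane, at angle $|\chi-\theta|<\theta$ from $y$, so it is selected. In the limit, $x$ and $\hat x_{\rm SA}$ lie on the circle with diameter $[0,y]$, and their distance is $\|y\|\sin\chi$. The normalized MSE therefore tends to $(1+\gamma)\sin^2\chi$. Its supremum over $\chi$ is $4\gamma/(1+\gamma)$ for $\gamma\ge1$ and $1+\gamma$ for $\gamma\le1$.

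*Random signs.* Let $A$ have i.i.d. uniform $\pm1$ entries and $M=4^N$ columns. With probability tending to one, every sign vector is a column. Take $\alpha=0$ and $\Theta=\{0,be_1,\dots,be_M\}$.

If $d=(1,\dots,1)$ and $0<b<2$, then $\hat x=bd$, so the amplification $b^2$ can approach 4. If $d$ is standard Gaussian and $0<b<2\sqrt{2/\pi}$, then
$$N^{-1}\|d-b\operatorname{sign}(d)\|^2\to1-2b\sqrt{2/\pi}+b^2<1 .$$
Thus $b\operatorname{sign}(d)$ is selected, and the amplification can approach $8/\pi>2$. Independent subgaussian entries do not suffice for Theorem 3.2.

### 3.4. Asymptotic Analysis

For sparse approximation, the residual is in fact positively correlated with the noise. This gives a sharper bound.

**THEOREM 3.4.** *There is a sequence $\delta_N\to0$ such that, in the sparse model, for all $M$, $K$, $\alpha$ and $\gamma$,*
$$E_{\rm MSE}\le1+\frac{\gamma-1}{\gamma+1}\,\rho+\delta_N,\qquad \rho\le(1+\gamma)(1-g+\delta_N). \tag{7}$$

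**THEOREM 3.5.** *For every fixed $\gamma>0$,*
$$\lim_{N\to\infty}\ \sup_{M,K,\alpha}E_{\rm MSE}=\max\Big\{1,\ \frac{2\gamma}{1+\gamma}\Big\}.$$
*The limit is unchanged if the supremum is restricted to $K=1$. In particular, the constant 2 in (6) cannot be lowered.*

**Remarks:**

(i) At or below 0 dB, sparse approximation asymptotically never amplifies noise. Above 0 dB, its worst-case error is exactly twice that of the linear estimate $\gamma y/(1+\gamma)$, which ignores the dictionary.

(ii) For $\gamma\ge1$ and $g<1$, put $\gamma_*=g/(1-g)$. Combining the two parts of (7) gives
$$E_{\rm MSE}\le\frac{\gamma+\gamma_*}{1+\gamma_*}+\gamma\delta_N .$$
So the one-term curve (2) is an upper bound for every $K$, once its parameter is read from the response of the estimator to pure noise.

(iii) Ref. 1 combines unit-norm columns and rescales the signal to have $\|x\|^2=N$. For fixed $\gamma$, both theorems also hold with that convention; see Appendix C.

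## 4. COMMENTS AND CONCLUSIONS

The peak of 2 found in Ref. 1 does not depend on independence of the candidate subspaces, or on sparsity. It arises because added noise cannot move an observation appreciably closer to the Gaussian image of any set. Among sparse models, a single term is asymptotically the worst case at every SNR.

We do not know the best order of the error term in (6), and our proof gives no useful rate for $\delta_N$. We also do not know whether $E_{\rm MSE}\le2$ holds exactly in the sparse model for every finite $N$.

## APPENDIX A. PROOF OF THEOREM 3.3

Let $F$ be the standard normal distribution function. We use these standard facts [15]. If $h$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}h\le L^2$ and
$$\Pr(h\le s+Lv)\ge F\big(F^{-1}(\Pr(h\le s))+v\big),\qquad v\ge0. \tag{8}$$
Also, $\Pr(\|z\|>2\sqrt N)\le e^{-N/2}$.

The first step shows that arbitrarily correlated Gaussian vectors hit a family of targets nearly as well as one common vector does.

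**LEMMA A.1.** *Let $v_1,\dots,v_n\in\mathbb R^m$ be unit vectors, and let $S_1,\dots,S_n$ be Borel subsets of $\{b\in\mathbb R^N:\|b\|\le2\sqrt N\}$. For standard Gaussian $W\in\mathbb R^{N\times m}$,*
$$\Pr\big(\operatorname{dist}(Wv_i,S_i)\le4\text{ for some }i\big)\ge\frac{p}{CN},\qquad p=\Pr\Big(z\in\bigcup_iS_i\Big).$$

*Proof.* Assume $p>0$, and shrink the $S_i$ to be disjoint with the same union. Let $\zeta_i$ be new independent standard Gaussian vectors, and set
$$\xi_i=\sqrt{1-1/N}\,Wv_i+\zeta_i/\sqrt N,\qquad \zeta_i'=Wv_i/\sqrt N-\sqrt{1-1/N}\,\zeta_i .$$
For each $i$, these two vectors are independent and standard Gaussian, and $Wv_i=\sqrt{1-1/N}\,\xi_i+\zeta_i'/\sqrt N$.

Let $X$ count the indices with $\xi_i\in S_i$ and $\|\zeta_i'\|\le2\sqrt N$. Each such index has $\|Wv_i-\xi_i\|\le4$. By Markov's inequality, $\mathbf EX\ge3p/4$.

For $j\ne i$, the law of $\xi_j$ given $\xi_i=a$ is $\mathcal N(\lambda a,(1-\lambda^2)I_N)$ for some $|\lambda|\le\lambda_0=1-1/N$. Write $k_\lambda$ for its density. The Fisher information of this one-parameter family is
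$$I(\lambda)=\frac{\|a\|^2}{1-\lambda^2}+\frac{2N\lambda^2}{(1-\lambda^2)^2}.$$
We have $\sup_\lambda k_\lambda\le k_0+\int_{-\lambda_0}^{\lambda_0}|\partial_\lambda k_\lambda|\,d\lambda$, and Cauchy–Schwarz gives $\int|\partial_\lambda k_\lambda(b)|\,db\le\sqrt{I(\lambda)}$. Since the $S_j$ are disjoint, for $a\in S_i$,
$$\sum_{j\ne i}\Pr(\xi_j\in S_j\mid\xi_i=a)\le\int\sup_{|\lambda|\le\lambda_0}k_\lambda(b)\,db\le1+\pi\|a\|+\sqrt{2N}\log N\le CN .$$
Hence $\mathbf EX^2\le CNp$. The bound $\Pr(X>0)\ge(\mathbf EX)^2/\mathbf EX^2$ finishes the proof. ∎

We now prove the theorem. By scaling, take $\tau=1$. By exhausting a countable dense subset of $T$ and applying Fatou's lemma, take $T$ finite. We may assume $0\notin T$, since otherwise the event is empty. We may also assume $u\ge14$, by enlarging $C$. Put
$$v=u-7,\qquad s'=s+6+v,\qquad \delta=e^{-v^2/32},\qquad U=\Big\{G:\min_{t\in T}\|Gt\|>s'+1\Big\}.$$

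**Step 1: a perturbation for each scale.** For $k\in\mathbb Z$, define
$$R_k=(1+N^{-1/2})^k,\qquad T_k=\{t\in T:R_{k-1}<\|t\|\le R_k\},\qquad f_k(G)=\min_{t\in T_k}\|Gt\|,$$
with $\min\emptyset=\infty$. Let $W$ be an independent copy of $G$, and set
$$G_k=\frac{G+W/R_k}{\sqrt{1+R_k^{-2}}}.$$
Define two functions of $G$:
$$p_k=\Pr\Big(\|z\|\le2\sqrt N,\ \min_{t\in T_k}\|Gt+z\|\le s\ \Big|\ G\Big),\qquad q_k=\Pr\big(f_k(G_k)\le s'\mid G\big).$$
Both vanish for all but finitely many $k$. The probability in the theorem is at most
$$e^{-N/2}+\sum_k\mathbf E[1_U\,p_k]. \tag{9}$$

Fix $G$. Apply Lemma A.1 to the vectors $t/\|t\|$, $t\in T_k$, with targets $\{b:\|b\|\le2\sqrt N,\ \|Gt+b\|\le s\}$. Since $1-N^{-1/2}\le\|t\|/R_k\le1$, a target point within 4 of $Wt/\|t\|$ is within 6 of $Wt/R_k$. Thus
$$\min_{t\in T_k}\|Gt+Wt/R_k\|\le s+6$$
with probability at least $p_k/(CN)$. This minimum is 1-Lipschitz in $W$ and is at least $f_k(G_k)$. By (8),
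$$p_k\le CN\,F\big(F^{-1}(q_k)-v\big).$$
For $a\le v/4$, we have $F'(a-v)\le e^{-v^2/4}F'(a)$. Integrating gives
$$p_k\le CN\delta\,q_k+1\{q_k>F(v/4)\}. \tag{10}$$

**Step 2: summing over scales.** Write $\pi_k(E,E')=\Pr(G\in E,\ G_k\in E')$. The matrices $G$ and $G_k$ are standard Gaussian with a positive scalar correlation. They can therefore be realized as conditionally i.i.d. given a third matrix. It follows that $\pi_k$ is symmetric and that
$$\pi_k(E,E')^2\le\pi_k(E,E)\,\pi_k(E',E'). \tag{11}$$

Let $V_j=\{G:f_j(G)\le s',\ f_i(G)>s'\text{ for all }i<j\}$. These sets are disjoint, and $\{f_k\le s'\}\subset\bigcup_{j\le k}V_j$.

If $G\in V_j$, choose $t\in T_j$ with $\|Gt\|\le s'$. Then $G_k\in U$ requires $\|Wt\|>R_k$. By symmetry and Markov's inequality,
$$\pi_k(U,V_j)=\pi_k(V_j,U)\le N(R_j/R_k)^2\Pr(V_j).$$
With $\ell=3N^2$, summing the geometric series gives
$$\sum_k\sum_{j\le k-\ell}\pi_k(U,V_j)\le N\sum_{n\ge\ell}e^{-n/\sqrt N}\le2N^{3/2}e^{-\ell/\sqrt N}\le e^{-N}.$$
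Set $\widetilde V_k=\bigcup_{k-\ell<j\le k}V_j$, so that $\sum_k\Pr(\widetilde V_k)\le\ell$. For any measurable sets $E_k\subset U$, we conclude that
$$\sum_k\mathbf E[1_{E_k}q_k]\le\sum_k\pi_k(E_k,\widetilde V_k)+e^{-N}. \tag{12}$$

**Step 3: the two terms of (10).** Taking $E_k=U$ in (12) gives $\sum_k\mathbf E[1_Uq_k]\le\ell+1$.

Next take $E_k=U\cap\{q_k>F(v/4)\}$. Given $G\in E_k$, the matrix $G_k$ lies in $U$ with probability at most $1-F(v/4)\le\delta$. Hence $\pi_k(E_k,E_k)\le\delta\Pr(E_k)$. By (11),
$$\pi_k(E_k,\widetilde V_k)\le\sqrt{\delta\Pr(E_k)\Pr(\widetilde V_k)}\le\tfrac14\Pr(E_k)+\delta\Pr(\widetilde V_k).$$
Let $Q=\sum_k\Pr(E_k)$, which is finite. Since $q_k>1/2$ on $E_k$, (12) gives $Q/2\le Q/4+\delta\ell+e^{-N}$.

By (10), the quantity (9) is therefore at most
$$e^{-N/2}+CN\delta(\ell+1)+4\delta\ell+4e^{-N}\le CN^3\delta .$$
Since $v\ge u/2$, the theorem follows. ∎

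## APPENDIX B. PROOF OF THEOREM 3.2

The case $d=0$ is trivial, so rescale $\Theta$, $\alpha$ and $d$ to have $\|d\|=\sqrt N$. We may assume $\epsilon^3N\ge1$. Put
$$H=\alpha-\Theta,\qquad D(w)=\inf_{h\in H}\|Ah+w\|.$$
The function $D$ is 1-Lipschitz, and $D(w)\le\|w\|$ because $0\in H$. Set
$$\kappa=1+\epsilon/4,\qquad\tau=\sqrt{\kappa^2-1},\qquad\Delta=\epsilon^2\sqrt N/64,\qquad u=\Delta/\tau .$$
Then $\epsilon/2\le\tau^2\le\epsilon$, so $c\epsilon^3N\le u^2\le N$. Let $z,z'$ be standard Gaussian vectors, independent of each other and of $A$.

**Step 1: more noise does not help.** We claim that
$$\Pr\big(\|z\|\le2\sqrt N,\ D(z)>D(\kappa z)+3\Delta\big)\le CN^4e^{-c\epsilon^3N}. \tag{13}$$

Suppose $\|z\|\le2\sqrt N$ and $D(z)>D(z+\tau z')+2\Delta$. Then some multiple $s$ of $\Delta$ in $(0,2\sqrt N]$ satisfies $D(z+\tau z')<s$ and $D(z)>s+\Delta$. There are at most $128N$ such multiples. Theorem 3.3, with $G=[A\ \ z]$, $T=H\times\{1\}$ and shift $\tau z'$, bounds the total probability by $CN^4e^{-cu^2}$.

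It remains to compare $D(z+\tau z')$ with $D(\kappa z)$. Let $z_t=z\cos t+z'\sin t$ and $\phi=\arctan\tau\le\tau$, so that $z+\tau z'=\kappa z_\phi$. For a smooth $L$-Lipschitz function $f$,
$$f(z_\phi)-f(z)=\int_0^\phi\langle\nabla f(z_t),\dot z_t\rangle\,dt,$$
where $\dot z_t$ is standard Gaussian and independent of $z_t$. Jensen's inequality gives $\mathbf Ee^{\lambda(f(z_\phi)-f(z))}\le e^{\lambda^2L^2\phi^2/2}$. This extends to all $L$-Lipschitz $f$ by smoothing. Applying it to $f=D(\kappa\,\cdot)$, conditionally on $A$, yields
$$\Pr\big(D(z+\tau z')>D(\kappa z)+\Delta\big)\le e^{-u^2/4}.$$
This proves (13).

**Step 2: overshooting would make more noise help.** For a unit vector $\omega$, the function
$$\psi_\omega(a)=D(a\omega)^2-a^2=\inf_{h\in H}\big(\|Ah\|^2+2a\langle Ah,\omega\rangle\big)$$
is concave. Call $(A,\omega)$ *bad* if the right derivative of $\psi_\omega$ at $\sqrt N$ is less than $-2(1+\epsilon)\sqrt N$. By rotation invariance, the probability $P$ of this event does not depend on $\omega$.

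Suppose a nearest point has $\langle r,d\rangle<-\epsilon N$, and let $\omega=d/\sqrt N$. The vector $r-d$ lies in the closure of $AH$. Thus the affine function $a\mapsto\|r-d\|^2+2a\langle r-d,\omega\rangle$ lies above $\psi_\omega$ and touches it at $\sqrt N$. Its slope is less than $-2(1+\epsilon)\sqrt N$, so $(A,\omega)$ is bad. It suffices to bound $P$.

Now take $\omega=z/\|z\|$ and $a=\|z\|$, which are independent. The interval $[\sqrt N,\kappa\sqrt N]$ contains $[\sqrt N,\sqrt N+1/4]$. By the central limit theorem, $a$ lies in it with probability at least $c$. So with probability at least $cP$, the pair $(A,\omega)$ is bad and $a\in[\sqrt N,\kappa\sqrt N]$.

On that event, concavity and $\kappa(\kappa+1)\le2+\epsilon$ give
$$D(\kappa z)^2-D(z)^2\le(\kappa-1)a\big[(\kappa+1)a-2(1+\epsilon)\sqrt N\big]\le-\epsilon^2N/4 .$$
Since $D(z)\le\|z\|\le2\sqrt N$, this implies $D(z)-D(\kappa z)\ge4\Delta$. By (13), $P\le CN^4e^{-c\epsilon^3N}$.

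Finally, $\langle r,d\rangle\ge-\|d\|^2$ always holds. Taking $\epsilon$ to be a large multiple of $(\log N/N)^{1/3}$ gives the first part of (6), which is trivial if that value exceeds 1. The bounds on $\|x-\hat x\|^2$ follow from (3). ∎

## APPENDIX C. PROOFS OF THEOREMS 3.4 AND 3.5

Write $d=\sigma z$. For $0\le\theta\le\pi/2$, define
$$y_\theta=x\cos\theta+z\sin\theta,\qquad\Psi(\theta)=N^{-1}\mathbf E\operatorname{dist}(y_\theta,\Phi_K)^2 .$$
Since $\Phi_K$ is a cone,
$$\Psi(\arctan\sigma)=\frac{\rho}{1+\gamma},\qquad\Psi(\pi/2)=1-g. \tag{14}$$
We show that $\Psi$ is nearly nondecreasing, starting with bounded coefficients.

**LEMMA C.1.** *Let $\Theta$ be a nonempty compact subset of $\{\|\beta\|\le B\}$ with $\mu\Theta\subset\Theta$ for all $|\mu|\le1$. Let $D_\theta=\operatorname{dist}(y_\theta,A\Theta)$. For $0\le\theta'<\theta\le\pi/2$,*
$$\mathbf ED_{\theta'}^2\le\mathbf ED_\theta^2+8B\sqrt N+17(B+1)^2 .$$

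*Proof.* Write $A=x\alpha^{\mathsf T}+A_\perp$ and $w=x\sin\theta-z\cos\theta$. Then $y_\theta$, $w$ and $A_\perp$ are independent, their joint law does not depend on $\theta$, and $x=y_\theta\cos\theta+w\sin\theta$.

Choose orthonormal coordinates in which $y_\theta=(a,0,\dots,0)$ and $w=(w_1,b,0,\dots,0)$, with $a,b\ge0$. Here $w_1$ is standard normal. The rows $u_1,\dots,u_N$ of $A_\perp$ remain i.i.d. standard Gaussian in $\alpha^\perp$, independent of $(a,b,w_1)$.

Replacing $w_1$ by zero changes the distance by at most $B|w_1|$, and hence its mean by at most $B$. The resulting distance is $\widetilde D_\theta=\min_{\beta\in\Theta}\|ae_1-P_\theta(\beta)\|$, where, with $q=\langle\alpha,\beta\rangle$,
$$P_\theta(\beta)=\big(aq\cos\theta+\langle u_1,\beta\rangle,\ \ bq\sin\theta+\langle u_2,\beta\rangle,\ \ \langle u_3,\beta\rangle,\dots,\langle u_N,\beta\rangle\big).$$

Let $\lambda=\sin\theta'/\sin\theta$, and let $u'$ be a new independent copy of $u_2$. Define $D^\pm$ by evaluating $\widetilde D_{\theta'}$ with the rows
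$$\pm u_1,\qquad\lambda u_2+\sqrt{1-\lambda^2}\,u',\qquad u_3,\dots,u_N .$$
Both $D^+$ and $D^-$ have the law of $\widetilde D_{\theta'}$.

Let $\beta$ be a measurably chosen minimizer for $\widetilde D_\theta$, and put $p=P_\theta(\beta)$. In the two new problems, the image of $\beta$ is
$$\big(aq\cos\theta'\pm\langle u_1,\beta\rangle,\ \ \lambda p_2+\sqrt{1-\lambda^2}\langle u',\beta\rangle,\ \ p_3,\dots,p_N\big).$$
For one of the signs, the first coordinate has magnitude $a|q|\cos\theta'+|\langle u_1,\beta\rangle|\ge|p_1|$. Multiplying $\beta$ by a suitable $\mu\in[-1,1]$ makes that coordinate equal to $p_1$ and enlarges none of the others. Therefore
$$\min\{D^+,D^-\}\le\widetilde D_\theta+|\langle u',\beta\rangle| .$$
The last term has mean at most $B$, because $u'$ is independent of $\beta$.

Given everything except $u_1$, the variables $D^\pm$ have equal means and are $B$-Lipschitz in $u_1$. Thus $\mathbf E|D^+-D^-|\le2B$, and
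$$\mathbf E\widetilde D_{\theta'}=\mathbf E\min\{D^+,D^-\}+\tfrac12\mathbf E|D^+-D^-|\le\mathbf E\widetilde D_\theta+2B .$$
Hence $\mathbf ED_{\theta'}\le\mathbf ED_\theta+4B$. Square this, and use $\mathbf ED_\theta\le\sqrt N$ and $\operatorname{Var}D_{\theta'}\le(B+1)^2$. The variance bound holds because $D_{\theta'}$ is $(B+1)$-Lipschitz in $(A,z)$. ∎

**LEMMA C.2.** *There is a sequence $\zeta_N\in(0,1]$ tending to zero such that $\Psi(\theta')\le\Psi(\theta)+\zeta_N$ for all $M,K,\alpha$ and all $0\le\theta'\le\theta\le\pi/2$.*

*Proof.* Fix $0<\eta<1$, and let $J=\binom MK$. A constant $\Lambda=\Lambda(\eta)\ge6$ is chosen in Case 2.

*Case 1: $K\ge(1-\eta)N$.* The projection used for (5) gives $\Psi(\theta')\le\eta$.

*Case 2: $K<(1-\eta)N$ and $\log J>\Lambda N$.* Since $J\le(eM/K)^K$, we have $M/K\ge e^{\Lambda N/K-1}$. The columns outside the true support thus contain $K$ disjoint groups, each of size at least $M/K-2\ge e^{\Lambda N/(2K)}$. These columns are independent of $y_{\theta'}$.

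Starting from $y_{\theta'}$, visit the groups in turn. At each step, subtract the projection of the current residual onto the best column in the group.

One column multiplies the squared residual by $Z/(Z+\xi^2)$, where $Z\sim\chi^2_{N-1}$ and $\xi\sim\mathcal N(0,1)$ are independent. Since $\eta^{-1/K}-1\le1/(\eta K)$, this factor is at most $\eta^{1/K}$ with probability at least
$$\Pr(Z\le2N)\,\Pr\big(\xi^2\ge2N/(\eta K)\big)\ge e^{-CN/(\eta K)} .$$
As $N/K\ge1$, we can choose $\Lambda$, depending only on $\eta$, so that each group achieves this factor with probability at least $1-\eta$.

Let $S$ be the number of groups that do. By isotropy, $S$ is independent of $y_{\theta'}$. Convexity gives
$$\Psi(\theta')\le\mathbf E\,\eta^{S/K}\le\eta+\mathbf E(1-S/K)\le2\eta .$$

*Case 3: $K<(1-\eta)N$ and $\log J\le\Lambda N$.* Choose $b\ge2$ with $(b-2)^2/2\ge\Lambda+1$, and then $0<t<1$ with $12bt^\eta\le e^{-\Lambda-1}$. A given $K$-column submatrix has operator norm above $b\sqrt N$ with probability at most $e^{-(b-2)^2N/2}$ [15].

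Suppose its norm is at most $b\sqrt N$ and its least singular value is below $t\sqrt N$. Then some point of a fixed $(t/b)$-net of the unit sphere has an image of norm at most $2t\sqrt N$. The net can be taken to have at most $(3b/t)^K$ points. Each has such an image with probability at most $(4t)^N$, by bounding the Gaussian density by its maximum. The product of these bounds is at most $(12bt^\eta)^N$.

By a union bound, all $J$ submatrices have least singular value at least $t\sqrt N$, except with probability $2e^{-N}$. If also $\|y_\theta\|\le2\sqrt N$, the optimal coefficient vector has norm at most $B=2/t$.

Apply Lemma C.1 to the $K$-sparse vectors of norm at most $B$. We have $N\Psi(\theta')\le\mathbf ED_{\theta'}^2$. Moreover, $D_\theta\le\|y_\theta\|$ always, and $D_\theta=\operatorname{dist}(y_\theta,\Phi_K)$ except with probability $3e^{-N/2}$. Cauchy–Schwarz then gives $\mathbf ED_\theta^2\le N\Psi(\theta)+CNe^{-N/4}$. Hence $\Psi(\theta')\le\Psi(\theta)+O_\eta(N^{-1/2})$.

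In all cases, $\Psi(\theta')-\Psi(\theta)\le2\eta+O_\eta(N^{-1/2})$ uniformly. Since $\eta$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 3.4.* Let $\theta=\arctan\sigma$. Write $r_\theta=r\cos\theta$ for the residual of $y_\theta$, and set $\dot y=-x\sin\theta+z\cos\theta$. Let $h=\arctan\sqrt{\zeta_N}$.

Suppose first that $\theta+h\le\pi/2$. Since $y_{\theta+h}=(y_\theta+\dot y\tan h)\cos h$, its distance to $\Phi_K$ is at most $\|r_\theta+\dot y\tan h\|$. Lemma C.2 gives
$$-N\zeta_N\le2\sqrt{\zeta_N}\,\mathbf E\langle r_\theta,\dot y\rangle+N\zeta_N .$$
If instead $\theta+h>\pi/2$, then $\cos\theta\le\sqrt{\zeta_N}$, while $|\mathbf E\langle r_\theta,\dot y\rangle|\le N$. In both cases,
$$\cos\theta\;\mathbf E\langle r_\theta,\dot y\rangle\ge-N\sqrt{\zeta_N}.$$
Using $z=y_\theta\sin\theta+\dot y\cos\theta$ with (4) and (14), we obtain
$$\frac{\mathbf E\langle r,d\rangle}{N\sigma^2}=\frac{\mathbf E\langle r_\theta,z\rangle}{N\sin\theta}\ge\frac{\rho}{1+\gamma}-\sqrt{(1+\gamma)\zeta_N}. \tag{15}$$

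If $1+\gamma\le\zeta_N^{-1/3}$, the square root is at most $\zeta_N^{1/3}$. Otherwise $\rho/(1+\gamma)\le\zeta_N^{1/3}$, and Theorem 3.2 bounds the left side of (15) below by $-\eta_N$. So for every $\gamma$,
$$\frac{\mathbf E\langle r,d\rangle}{N\sigma^2}\ge\frac{\rho}{1+\gamma}-\zeta_N^{1/3}-\eta_N .$$
Substituting in (3) proves the first part of (7), with $\delta_N=2(\zeta_N^{1/3}+\eta_N)$. The second part follows from Lemma C.2 and (14). ∎

*Proof of Theorem 3.5.* The upper bound follows from (5) and (7). For the lower bound, we check that (2), stated in Ref. 1 for an approximation to the MSE, holds for the MSE itself.

Fix $\gamma_0>\gamma$, and take $K=1$ and $M=\lceil(1+\gamma_0)^{N/2}\rceil$. For fixed $t\in(0,1)$, the angle between a Gaussian vector and a given line has squared sine at most $t$ with probability $t^{N/2+o(N)}$. Among the $M-1$ incorrect columns, the smallest squared sine of an angle with $y$ therefore tends in probability to $1/(1+\gamma_0)$. For the correct column, the squared sine tends to the larger value $1/(1+\gamma)$.

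With probability tending to one, $\hat x_{\rm SA}$ thus equals the projection $\hat x_0$ of $y$ onto the best incorrect column. Both estimates are within $\|x\|+\|y\|$ of $x$, so their normalized MSEs differ by $o(1)$.

By isotropy, $\mathbf E[\hat x_0\mid x,y]=g_0y$ and $\mathbf E[\|\hat x_0\|^2\mid x,y]=g_0\|y\|^2$, where $g_0\to\gamma_0/(1+\gamma_0)$. Hence
$$E_{\rm MSE}=\gamma(1-g_0)+g_0+o(1)\ \longrightarrow\ \frac{\gamma+\gamma_0}{1+\gamma_0}.$$
Letting $\gamma_0\downarrow\gamma$ gives $2\gamma/(1+\gamma)$, and letting $\gamma_0\to\infty$ gives 1. ∎

*Proof of Remark (iii).* Let $a_i$ be the columns of $A$. Put $x'=\sqrt N\sum_i\alpha_ia_i/\|a_i\|$, so that the signal of Ref. 1 is $\tilde x=\sqrt N\,x'/\|x'\|$. By independence and symmetry,
$$\mathbf E\|x'-x\|^2=\mathbf E(\|a_1\|-\sqrt N)^2\le2.$$
Also $\|\tilde x-x'\|\le\big|\sqrt N-\|x\|\big|+\|x'-x\|$, so $\mathbf E\|\tilde x-x\|^2\le18$.

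Replacing $x$ by $\tilde x$ therefore changes $\Psi$ by $O(N^{-1/2})$ uniformly, and Lemma C.2 remains valid. The derivation of (15) and the lower bound above then apply unchanged. For fixed $\gamma$, these give both theorems. ∎
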